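\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tailor}{\texttt{TAILOR}}

\title{Regret Analysis for Active Learning Algorithm Selection\\ without Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta algorithm \tailor{} of Zhang, Shao, Verma and Nowak chooses among $M$ active learning algorithms by batched Thompson sampling. Its Bayesian regret over $T$ rounds with batch size $B$ is $O(B\sqrt{MT(\log T+\log M)})$, and the known proof goes through upper confidence bounds. We give a one-page proof that uses no reward estimates, confidence bounds or concentration inequalities. It compares a posterior sample directly with the ground truth, using only the binomial theorem and the Cauchy--Schwarz and Jensen inequalities. The proof covers every prior and history-dependent rewards, and it gives the sharper bound $B\min(M,T)+\sqrt{8MBT\log(MB^3T^3)}$.
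\end{abstract}

\section{Introduction}
Active learning saves annotation effort by choosing which examples to label, but the best strategy changes from one dataset to the next. \citet{zhang2023} treat the candidate strategies as the arms of a bandit. Pulling an arm returns a label vector, and the reward is a weighted sum of its coordinates, with weights that change over time. Their main theorem bounds the Bayesian regret of \tailor{}, a batched form of Thompson sampling \citep{thompson1933}, independently of the number of classes.

The substance of such a theorem is that a posterior sample is close to the ground truth on any arm that has been pulled often. The usual proof shows this indirectly, by building confidence intervals around an empirical mean. In this paper, we use a direct argument. An observed count has few possible values, so it is rarely very unlikely under the ground truth. By symmetry, the same holds under a posterior sample. By the binomial theorem, two coins that both make the same count reasonably likely have nearly the same bias.

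This paper makes two contributions:
\begin{itemize}
\item We prove Theorem~5.2 of \citet{zhang2023} from first principles in one page (Appendix~\ref{sec:proof}). There is no estimator to construct, no confidence level to tune and no failure event to handle.
\item The same proof allows correlated priors and weights that depend on past labels. It gives explicit constants, and it reduces the dependence of the leading term on the batch size from $B$ to $\sqrt B$, up to a logarithm.
\end{itemize}

\section{Related Work}\label{sec:related}
\textbf{Confidence Bound Analyses.}
\citet{russo2014} bound the Bayesian regret of Thompson sampling by adding and subtracting an upper confidence bound. The textbook form of this argument \citep[Chapter~36]{lattimore2020} is the simplest earlier route to the theorem that we know, and it is the one that \citet{zhang2023} adapt. \citet{bubeck2013} refine it to remove the logarithm for ordinary multi-armed bandits, and \citet{kandasamy2017} study parallel pulls under Gaussian process priors.

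The work closest to ours is \citet{osband2013}. We borrow their identity expressing regret as the sampled value minus the true value of the chosen action. Our summation over pulls, which treats the first few pulls of each arm separately, is also a variant of theirs. Between these two steps they use confidence sets around empirical estimates, as does the recent analysis of \citet{goo2026}. This middle part is what we replace.

\textbf{Other Bayesian Analyses.}
The information ratio argument of \citet{russo2016} also avoids confidence bounds. It tracks information about one fixed optimal arm, whereas here the optimal arm moves with the weights. \citet{neu2022} handle changing contexts, but their bounds carry an additional factor for the entropy or dimension of the whole parameter, which here has $MK$ coordinates when there are $K$ classes. \citet{sellke2026} compare Thompson sampling directly with the optimal policy, for a different objective, the number of mistakes.

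\textbf{Affinities and Types.}
The elementary tools we use are classical. The quantity $\sqrt{pq}+\sqrt{(1-p)(1-q)}$ is the affinity of \citet{bhattacharyya1943}, which is standard in the study of posterior concentration \citep[see][]{birge2014}. Bounding an expectation by the number of possible counts comes from the method of types \citep{csiszar1998} and is familiar from PAC-Bayesian bounds \citep{seeger2002}. Bounding a maximum by a sum of exponentials is also standard \citep[Section~2.5]{boucheron2013}. Our contribution is to combine these tools with the symmetry between a posterior sample and the ground truth, in place of confidence sets.

\section{Problem Statement}\label{sec:problem}
\subsection{Notation}
There are $M$ candidate algorithms (arms), $K$ classes and $T$ rounds, with $B$ pulls in each round. We write $[n]=\{1,\dots,n\}$, and $z(k)$ denotes coordinate $k$ of a vector $z$. Logarithms are natural. As in \citet[Section~3.1]{zhang2023}, a label is a vector in $\{0,1\}^K$. It is one-hot in multi-class classification and unrestricted in multi-label classification.

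\subsection{Bandit Setting}
Arm $i$ has an unknown mean label $\theta^i\in[0,1]^K$. The ground truth $\Theta=(\theta^1,\dots,\theta^M)$ is drawn from an arbitrary prior, which need not be a product over arms. We order the pulls by round and then by position in the batch, and state the iid assumption of \citet[Section~4.2]{zhang2023} in the usual form \citep[Section~4.6]{lattimore2020}.

\begin{assumption}\label{asp:iid}
Given $\Theta$, each arm $i$ has its own independent sequence of iid labels $Y^i_1,Y^i_2,\ldots$ with mean $\theta^i$. The $n$-th pull of arm $i$ returns $Y^i_n$.
\end{assumption}

The coordinates of a label may be dependent. Each round $t\in[T]$ has three steps.
\begin{enumerate}
\item A weight vector $v^t\in[-\frac1K,\frac1K]^K$ is announced. It may depend on the past.
\item The learner pulls arms $\alpha_{t,1},\dots,\alpha_{t,B}\in[M]$, with repetitions allowed.
\item The $B$ labels are revealed together, and each label $y$ earns the reward $\langle v^t,y\rangle$.
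\end{enumerate}
Dependence on the past matters in the application, where the class diversity reward weights each class inversely to its current count.

Let $H_t$ be everything observed before the arms of round $t$ are chosen, including $v^t$. Let $N_{t,i}$ be the number of pulls of arm $i$ before round $t$, so that $0\le N_{t,i}<BT$.

\section{Thompson Sampling for Algorithm Selection}\label{sec:tailor}
In round $t$, for each $j\in[B]$, \tailor{} draws a fresh posterior sample and pulls an arm that is best for that sample:
\[
\widehat\Theta_{t,j}=(\widehat\theta^1_{t,j},\dots,\widehat\theta^M_{t,j})\sim\P(\Theta\in\cdot\mid H_t),
\qquad
\alpha_{t,j}\in\operatorname*{arg\,max}_{i\in[M]}\,\langle v^t,\widehat\theta^i_{t,j}\rangle .
\]
Ties are broken arbitrarily. The implementation of \citet{zhang2023} uses uniform priors with Beta or Dirichlet updates. Their theorem, like ours, concerns exact posterior sampling under any prior. The only property of the samples that we need is that
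\begin{equation}\label{eq:symmetry}
(\widehat\Theta_{t,j},H_t)\ \text{ and }\ (\Theta,H_t)\ \text{ have the same distribution.}
\end{equation}

\section{Analysis}\label{sec:analysis}
In this section, we state the earlier bound and ours, and compare the two proofs. The \emph{Bayesian regret} is
\[
BR(\tailor):=\E\left[\sum_{t=1}^T\sum_{j=1}^B\Big(\max_{i\in[M]}\langle v^t,\theta^i\rangle-\langle v^t,\theta^{\alpha_{t,j}}\rangle\Big)\right],
\]
where the expectation is over all randomness, including $\Theta$. We first recall the result to be reproved, which is not used in what follows.

\begin{proposition}[{\citealp[Theorem~5.2]{zhang2023}}]\label{prop:source}
$BR(\tailor)\le O\big(B\sqrt{MT(\log T+\log M)}\big)$.
\end{proposition}

Our proof gives the following explicit and stronger form.

\begin{theorem}[Proof in Appendix~\ref{sec:proof}]\label{thm:main}
For every prior and all positive integers $M,K,B,T$,
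\begin{align*}
BR(\tailor)&\le B\min(M,T)+\sqrt{8MBT\log(MB^3T^3)}\\
&\le 7B\sqrt{MT(\log T+\log M)} .
\end{align*}
\end{theorem}

The earlier proof defines empirical rewards and invokes a sub-Gaussian tail bound at a tuned confidence level. It then builds clipped upper confidence bounds, splits the regret into two sums, and bounds each sum separately on the confidence event and on its complement. We replace all of this with one inequality: if $p$ is a coordinate of the true mean of an arm with $N$ past pulls, and $q$ is its posterior sample, then
\[
\E\, e^{N(p-q)^2/2}\le (BT)^2 .
\]
Its proof takes two displays and does not rest on a tail bound.

The direct comparison also disposes of two technical points. The confidence intervals of \citet{zhang2023} are justified by a tail bound for a fixed sample size and a fixed weight vector. Some further argument is needed there, because $N_{t,i}$ is random and $v^t$ may depend on the labels being averaged. In our proof, the random sample size is just part of the observed count, and the weights drop out through $|v^t(k)|\le 1/K$.

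The better dependence on $B$ comes from the summation over pulls, and a confidence bound analysis could obtain it too. Finally, although all labels in \citet{zhang2023} are binary, Appendix~\ref{sec:real} notes how to treat real-valued ones.

\section{Future Work}
For $B=1$ and a constant weight vector, the logarithm can be removed \citep{bubeck2013}. We do not know whether it can be removed for every prior when the weights depend on past labels. The discounted posterior updates in the experiments of \citet{zhang2023} are covered by neither their analysis nor ours.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textbf{One coordinate.}
Fix a round $t$, a batch position $j$, an arm $i$ and a class $k$. Put $p=\theta^i(k)$, $q=\widehat\theta^i_{t,j}(k)$ and $N=N_{t,i}$. We claim that
\begin{equation}\label{eq:close}
\E\, e^{N(p-q)^2/2}\le (BT)^2 .
\end{equation}
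Let $S=\sum_{m=1}^N Y^i_m(k)$ be the observed count, and write $f_x(n,s)=\binom ns x^s(1-x)^{n-s}$. The event $\{N=n,S=s\}$ implies $\sum_{m=1}^nY^i_m(k)=s$, so its probability given $\Theta$ is at most $f_p(n,s)$. Since $H_t$ determines $(N,S)$, property~\eqref{eq:symmetry} gives
\begin{equation}\label{eq:count}
\E\,\frac1{f_q(N,S)}=\E\,\frac1{f_p(N,S)}
=\E\sum_{0\le s\le n<BT}\frac{\P(N=n,S=s\mid\Theta)}{f_p(n,s)}\le (BT)^2 ,
\end{equation}
where $0/0=0$ in the sum. In particular, $f_p:=f_p(N,S)$ and $f_q:=f_q(N,S)$ are almost surely positive. Now $\sqrt{f_pf_q}$ is a single term of a binomial expansion, so
\[
\sqrt{f_pf_q}\le\Big(\sqrt{pq}+\sqrt{(1-q)(1-p)}\Big)^{N}
\le\big((p+1-q)(q+1-p)\big)^{N/2}\le e^{-N(p-q)^2/2}.
\]
The second step is Cauchy--Schwarz, and the third is $1-(p-q)^2\le e^{-(p-q)^2}$. Hence $e^{N(p-q)^2/2}\le (f_pf_q)^{-1/2}\le\frac12(1/f_p+1/f_q)$, and \eqref{eq:close} follows from \eqref{eq:count}.

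\medskip\noindent
\textbf{All pulls.}
Define
\[
\Delta_{t,j}=\big\langle v^t,\ \widehat\theta^{\alpha_{t,j}}_{t,j}-\theta^{\alpha_{t,j}}\big\rangle,
\qquad
W=\max_{t,j}\,N_{t,\alpha_{t,j}}\Delta_{t,j}^2 .
\]
By \eqref{eq:symmetry} and the choice of $\alpha_{t,j}$, we have $\E\max_i\langle v^t,\theta^i\rangle=\E\langle v^t,\widehat\theta^{\alpha_{t,j}}_{t,j}\rangle$. Therefore $BR(\tailor)=\E\sum_{t,j}\Delta_{t,j}$.

For $i=\alpha_{t,j}$ we have $|\Delta_{t,j}|\le\frac1K\sum_k|\widehat\theta^i_{t,j}(k)-\theta^i(k)|\le1$. The function $x\mapsto e^{nx^2/2}$ is convex and nondecreasing on $[0,\infty)$ for every $n\ge0$. Applying Jensen's inequality, bounding the maximum by a sum, and using \eqref{eq:close}, we get
\begin{equation}\label{eq:max}
e^{\E W/2}\le\E\, e^{W/2}\le\sum_{t,j,i}\frac1K\sum_{k=1}^K\E\exp\Big(\tfrac12N_{t,i}\big(\widehat\theta^i_{t,j}(k)-\theta^i(k)\big)^2\Big)\le MB^3T^3 .
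\end{equation}

We now sum the $\Delta_{t,j}$ arm by arm. At most $B\min(M,T)$ pulls are among the first $B$ pulls of their arm, and each contributes at most $1$. For $m\ge1$, pull number $B+m$ of arm $i$ occurs in a round with $N_{t,i}\ge m$, so it contributes at most $\sqrt{W/m}$. If arm $i$ is pulled $n_i$ times in total, then $\sum_in_i=BT$, and Cauchy--Schwarz gives
\[
\sum_{t,j}\Delta_{t,j}-B\min(M,T)\le\sum_{i=1}^M\sum_{m=1}^{n_i}\sqrt{\frac Wm}\le2\sqrt W\sum_{i=1}^M\sqrt{n_i}\le2\sqrt{MBT\,W}.
\]
By \eqref{eq:max}, $\E\sqrt W\le\sqrt{\E W}\le\sqrt{2\log(MB^3T^3)}$. Taking expectations proves the first bound of the theorem.

It remains to compare the two bounds. If $M=1$ the regret is zero, so both bounds on $BR(\tailor)$ hold trivially, and the comparison between them is asserted only for $M\ge2$. In that case $B\le M^{B-1}$, so $\log(MB^3T^3)\le3B\log(MT)$. Also $\min(M,T)\le\sqrt{MT}\le2\sqrt{MT\log(MT)}$. The second bound follows because $2+\sqrt{24}<7$. \qed

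\section{Real-Valued Labels}\label{sec:real}
This appendix is not needed for Theorem~\ref{thm:main}. Binary labels were used only to prove \eqref{eq:close}, so only that step has to be revisited. We keep its notation and the condition $\theta^i\in[0,1]^K$.

\textbf{Bounded labels.}
For labels in $[0,1]^K$, we apply the randomized rounding of \citet{agrawal2012} inside the analysis. Let $U_1,U_2,\ldots$ be iid uniform on $[0,1]$ and independent of everything else. In the definition of $S$, replace $Y^i_m(k)$ by $\mathbf 1\{U_m\le Y^i_m(k)\}$. Given $\Theta$, these bits are iid Bernoulli with mean $p$. The pair $(N,S)$ is a function of $H_t$ and the $U_m$, so $(q,N,S)$ and $(p,N,S)$ still have the same distribution. The proof and its constants are unchanged.

\textbf{Sub-Gaussian labels.}
Suppose only that $\E[e^{\lambda(Y^i_m(k)-p)}\mid\Theta]\le e^{\lambda^2/2}$ for all real $\lambda$. Let $\bar y_n$ be the average of $Y^i_1(k),\dots,Y^i_n(k)$, with $\bar y_0=0$, and put $X_n=\sqrt n(\bar y_n-p)$. For an independent standard Gaussian $G$, the usual computation gives $\E e^{X_n^2/4}=\E e^{X_nG/\sqrt2}\le\E e^{G^2/4}=\sqrt2$. One of $p$ and $q$ is at distance at least $|p-q|/2$ from $\bar y_N$, so \eqref{eq:symmetry} yields
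\[
\E\, e^{N(p-q)^2/16}\le2\,\E\, e^{X_N^2/4}\le2\sum_{n=0}^{BT-1}\E\, e^{X_n^2/4}\le3BT .
\]
Using this in place of \eqref{eq:close} gives $\E W\le16\log(3MB^2T^2)$, and both regret bounds follow with larger absolute constants.

\end{document}
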